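\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\oD}{\mathcal D}
\newcommand{\R}[1]{\mathscr R(#1)}
\newcommand{\dom}[1]{\mathscr D(#1)}
\newcommand{\e}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ln}{\mathbb L_2^n}
\newcommand{\Lm}{\mathbb L_2^m}
\newcommand{\Wn}{\mathbb W_2^n}
\newcommand{\Wm}{\mathbb W_2^m}
\newcommand{\WF}{\mathbb W_2^{F}}
\newcommand{\WFt}{\mathbb W_2^{F'}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac d{dt}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\begin{center}
\textbf{A SHORT PROOF OF ZHUK'S THEOREM ON THE MAPPING INDUCED BY A LINEAR DESCRIPTOR EQUATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
Let $F$ be a constant real $m\times n$ matrix and $C(t)$ a bounded measurable $m\times n$ matrix function on a compact interval $[a,c]$. We give a short proof of Zhuk's theorem on the mapping $\oD x=(\ddt Fx-Cx,\,Fx(a))$ in $\mathbb L_2$. The theorem consists of a formula of integration by parts, the closedness and dense definition of $\oD$, and a description of $\oD^*$ with its domain. The proof uses the product rule and one explicit test function, which yields the regularity, the adjoint equation and both boundary conditions together.

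We also give short proofs of Zhuk's criterion for the existence of a pseudosolution and of his sufficient condition for closed range. The latter concerns $F$ in block form, with the lower right block of $C$ constant.

\subsection*{Introduction}
A descriptor system
\begin{equation}\label{eq:sys}
\ddt Fx(t)=C(t)x(t)+f(t),\qquad Fx(a)=f_0,
\end{equation}
has a leading matrix $F$ that may be singular or rectangular. Under additional hypotheses it can be studied through a canonical form, as in the work of Campbell and Petzold~\cite{cp}. Zhuk~\cite{z1} treated the general system as an equation with an unbounded operator in $\mathbb L_2$. His main result is Theorem~\ref{t:1} below, and Theorems~\ref{t:2} and~\ref{t:3} are his two results on solvability. The preprint~\cite{z1} states them, for continuous $C$, without proofs. His journal article on the subject is~\cite{z2}, and the results are applied to state estimation in~\cite{z3}.

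Related operators have been studied by several authors. Balla and M\"arz~\cite{bm} obtained a Lagrange identity for differential-algebraic equations of low index and their adjoints. M\"arz~\cite{m} developed the functional-analytic theory for variable leading coefficients. There the closure of the operator is found as its second adjoint; see also Hanke and M\"arz~\cite[Theorem~3.2]{hm}. Alshammari and Welters~\cite{aw} used the pseudoinverse of a constant skew-Hermitian leading matrix, and proved self-adjointness under index-one hypotheses.

The usual computation of an adjoint of this kind has several stages. One separates the differentiated components from the others, tests against compactly supported functions, and applies a regularity lemma for weak derivatives. One then integrates by parts and tests again to find the boundary conditions. Here these stages are replaced by the single identity~\eqref{eq:key}, whose right side becomes a sum of two squares for one explicit function. No change of coordinates, regularity lemma, approximation argument or second adjoint enters the proof of Theorem~\ref{t:1}.

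The ingredients are classical. Integrating the undifferentiated term and choosing a test function that produces a square is du Bois-Reymond's device from the calculus of variations. The pseudoinverse already appears in Zhuk's statement. Once Theorem~\ref{t:1} is known, Theorem~\ref{t:2} is the standard argument for Tikhonov regularization~\cite{ehn}, which is also Zhuk's approach. What is offered here is the arrangement of the proofs. I have not seen the full text of~\cite{z2}, so the comparison above is with the usual method and not with that text.

\subsection*{Problem statement}
Fix $-\infty<a<c<\infty$, a real $m\times n$ matrix $F$, and a bounded measurable $m\times n$ matrix function $C$ on $[a,c]$. A prime denotes transposition, a dot denotes $d/dt$, and $E$ is an identity matrix. The pseudoinverse $F^+$ satisfies
\[
FF^+F=F,\qquad F'^+=(F^+)'.
\]
We write $(\cdot,\cdot)$ for the Euclidean inner product. The inner products of $\mathbb L_2^k=\mathbb L_2([a,c],\RR^k)$ and of $\Lm\times\RR^m$ are written $\ip\cdot\cdot$, and their norms $\|\cdot\|$.

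Let $\mathbb W_2^k$ be the space of absolutely continuous functions with derivative in $\mathbb L_2^k$, and put
\[
\WF=\{x\in\Ln: Fx\in\Wm\},\qquad \WFt=\{z\in\Lm: F'z\in\Wn\}.
\]
Point values such as $Fx(a)$ and $F'z(c)$ are those of the continuous representatives of $Fx$ and $F'z$. The system~\eqref{eq:sys} reads $\oD x=(f,f_0)$, where
\[
\oD:\WF\subset\Ln\to\Lm\times\RR^m,\qquad
\oD x=\Bigl(\ddt Fx-Cx,\;Fx(a)\Bigr).
\]
A \emph{pseudosolution} of~\eqref{eq:sys} is a minimizer of $\|\oD x-(f,f_0)\|$ over $\WF$. The problem is to find $\oD^*$, to decide when a pseudosolution exists, and to give a condition under which the range $\R\oD$ is closed.

\subsection*{Closedness of $\oD$ and its adjoint}
\begin{thm}\label{t:1}
For $x\in\WF$ and $z\in\WFt$,
\begin{equation}\label{eq:parts}
\int_a^c\Bigl[\Bigl(\ddt Fx,z\Bigr)+\Bigl(\ddt F'z,x\Bigr)\Bigr]dt
=\bigl(Fx(t),F'^+F'z(t)\bigr)\Big|_{t=a}^{t=c}.
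\end{equation}
The linear mapping $\oD$ is closed and densely defined, and its adjoint is
\begin{equation}\label{eq:adj}
\begin{split}
&\oD^*(z,z_0)=-\ddt F'z-C'z,\\
&\dom{\oD^*}=\{(z,\,F'^+F'z(a)+d): z\in\WFt,\ F'z(c)=0,\ F'd=0\}.
\end{split}
\end{equation}
\end{thm}

\begin{proof}
\emph{Integration by parts.} Put $u=Fx$ and $p=F'z$. Differentiating $u=FF^+u$ and $p=F'F'^+p$ gives, almost everywhere,
\begin{align*}
(\dot u,z)+(\dot p,x)&=(FF^+\dot u,z)+(F'F'^+\dot p,x)\\
&=(\dot u,F'^+p)+(u,F'^+\dot p)=\ddt(u,F'^+p).
\end{align*}
Since $u$ and $p$ are absolutely continuous, integration gives~\eqref{eq:parts}.

\emph{Closedness.} A triple $(x,f,f_0)\in\Ln\times\Lm\times\RR^m$ lies in the graph of $\oD$ exactly when
\[
Fx(t)=f_0+\int_a^t(Cx+f)\,ds\quad\text{a.e.}
\]
Both sides are bounded linear functions of the triple with values in $\Lm$, so the graph is closed. The domain contains $\Wn$, so it is dense.

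\emph{The adjoint.} Suppose $\oD^*(z,z_0)=g$, and put $p(t)=\int_t^c(g+C'z)\,ds$. For $x\in\Wn$, ordinary integration by parts gives $\ip x{g+C'z}=\ip{\dot x}p+(x(a),p(a))$. Hence
\begin{equation}\label{eq:key}
0=\ip{\oD x}{(z,z_0)}-\ip xg=\ip{\dot x}{F'z-p}+\bigl(x(a),F'z_0-p(a)\bigr).
\end{equation}
Take
\[
x(t)=F'z_0-p(a)+\int_a^t(F'z-p)\,ds .
\]
Then~\eqref{eq:key} becomes
\[
0=\|F'z-p\|^2+|F'z_0-p(a)|^2 .
\]
The equality $F'z=p$ says that $z\in\WFt$, $F'z(c)=0$ and $g=-\ddt F'z-C'z$. The equality $F'z_0=p(a)$ shows that $d=z_0-F'^+p(a)$ satisfies $F'd=0$.

Conversely, let $(z,z_0)$ belong to the set in~\eqref{eq:adj}, and let $x\in\WF$. Since $Fx(a)\in\R F$ is orthogonal to $d$, the right side of~\eqref{eq:parts} equals $-(Fx(a),z_0)$. Thus~\eqref{eq:parts} gives $\ip{\oD x}{(z,z_0)}=\ip x{-\ddt F'z-C'z}$, and so $(z,z_0)\in\dom{\oD^*}$.
\end{proof}

\begin{rem}
Let $\oD_0x=(F\dot x-Cx,Fx(a))$ be the restriction of $\oD$ to $\Wn$. Zhuk~\cite{z1} observed that $F\ddt$ need not be closed on $\Wn$. Identity~\eqref{eq:key} involves only functions in $\Wn$, so the proof also shows that $\oD_0^*=\oD^*$. Taking adjoints, we see that $\oD$ is the closure of $\oD_0$; compare~\cite[Theorem~3.2]{hm}.
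\end{rem}

\subsection*{Normal solvability of $\oD$}
We first characterize the data for which a pseudosolution exists.

\begin{thm}\label{t:2}
Let $(f,f_0)\in\Lm\times\RR^m$. For every $\e>0$ the problem
\begin{equation}\label{eq:bvp}
\begin{split}
&\ddt Fx=Cx+z+f,\\
&\ddt F'z=-C'z+\e^2x,\qquad F'z(c)=0,\\
&Fx(a)-F'^+F'z(a)+d=f_0,\qquad F'd=0
\end{split}
\end{equation}
has exactly one solution $(x_\e,z_\e,d_\e)\in\WF\times\WFt\times\RR^m$. The system~\eqref{eq:sys} has a pseudosolution if and only if $\|x_\e\|$ stays bounded as $\e\to0$. In that case $x_\e$ converges in $\Ln$ to the pseudosolution of least norm.
\end{thm}

\begin{proof}
Put $h=(f,f_0)$ and $\zeta=(z,F'^+F'z(a)-d)$; note that $\zeta$ determines $z$ and $d$. By Theorem~\ref{t:1}, problem~\eqref{eq:bvp} says that $\zeta=\oD x-h$ and $\oD^*\zeta=-\e^2x$. It is therefore equivalent to finding $x\in\WF$ with
\begin{equation}\label{eq:weak}
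\ip{\oD x-h}{\oD v}+\e^2\ip xv=0\qquad\text{for all }v\in\WF .
\end{equation}
Since $\oD$ is closed, $\WF$ is a Hilbert space under $\ip{\oD x}{\oD v}+\e^2\ip xv$. The Riesz representation theorem gives a unique solution $x_\e$.

The pseudosolutions are the solutions of~\eqref{eq:weak} with $\e=0$. If $y$ is one, subtract its equation from that of $x_\e$ and take $v=x_\e-y$. This gives
\[
\e^2\ip{x_\e}{x_\e-y}=-\|\oD(x_\e-y)\|^2\le0,
\]
so $\|x_\e\|\le\|y\|$.

Conversely, suppose $\|x_\e\|$ is bounded along a sequence $\e\to0$. Taking $v=x_\e$ in~\eqref{eq:weak} gives $\|\oD x_\e\|\le\|h\|$. Hence a subsequence converges weakly to some $\hat x$ in $\WF$, equipped with the graph norm. Passing to the limit in~\eqref{eq:weak} shows that $\hat x$ is a pseudosolution.

Finally, $\|\hat x\|\le\liminf\|x_\e\|\le\|y\|$ for every pseudosolution $y$. So $\hat x$ is the unique element of least norm in the affine set of pseudosolutions, and it does not depend on the subsequence. Weak convergence together with $\|x_\e\|\le\|\hat x\|$ gives convergence in norm.
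\end{proof}

In~\cite{z1} the next theorem is stated for constant $C$. The proof needs only one block to be constant. We write $\|A\|_{mod}=\sum_{i,j}|A_{ij}|$.

\begin{thm}\label{t:3}
Let
\[
F=\begin{pmatrix}E_r&0\\0&0\end{pmatrix},\qquad
C(t)=\begin{pmatrix}C_1(t)&C_2(t)\\C_3(t)&C_4\end{pmatrix},
\]
where $E_r$ is the $r\times r$ identity and $C_4$ is constant. Put $Q(\e)=(\e^2E+C_4'C_4)^{-1}$. If
\begin{equation}\label{eq:Q}
\sup_{0<|\e|<1}\|Q(\e)C_2'(t)\|_{mod}<\infty\quad\text{for almost every }t,
\end{equation}
then $\R\oD$ is closed.
\end{thm}

\begin{proof}
If $C_4w=0$, then $(Q(\e)C_2')'w=C_2Q(\e)w=\e^{-2}C_2w$, so~\eqref{eq:Q} forces $C_2w=0$. Applying this to the columns of $E-C_4^+C_4$ gives $C_2=KC_4$, where $K=C_2C_4^+$ is bounded and measurable.

Write $x=(x_1,x_2)$, $f=(f_1,f_2)$ and $f_0=(f_1^0,f_2^0)$ in blocks, and put $h=(f,f_0)$. Subtracting $K$ times the second block row of~\eqref{eq:sys} from the first gives the equivalent system
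\begin{align*}
&\dot x_1=(C_1-KC_3)x_1+f_1-Kf_2,&&x_1(a)=f_1^0,\\
&C_4x_2=-(C_3x_1+f_2),&&f_2^0=0 .
\end{align*}
The first line is an ordinary linear Cauchy problem. Its solution is $x_1=Th$, where $T$ is a bounded linear mapping into $\mathbb L_2^r$. The second line can then be satisfied exactly when
\[
(E-C_4C_4^+)(C_3Th+f_2)=0,\qquad f_2^0=0,
\]
in which case one may take $x_2=-C_4^+(C_3Th+f_2)$. Thus $\R\oD$ is the kernel of a bounded linear mapping, and so it is closed.
\end{proof}

Two examples show the role of the hypotheses.

\begin{ex}[from~\cite{z1}]
Let
\[
F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
C=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.
\]
Here $C_4=0$ and $C_2=-1$, so~\eqref{eq:Q} fails. The system is solvable exactly when $f_2\in\mathbb W_2^1$ and $f_0=(-f_2(a),0)$. These data do not form a closed set. For such data the unique solution is $x=(-f_2,\;f_1-f_2+\dot f_2)$, and Theorem~\ref{t:2} gives $x_\e\to x$. In~\cite{z1} this convergence is examined for one choice of data by means of a Riccati equation.
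\end{ex}

\begin{ex}
Theorem~\ref{t:3} does not extend to variable $C_4$. On $[0,1]$ take the same $F$ and $C(t)=\operatorname{diag}(0,t)$. Then $C_2=0$, so the supremum in~\eqref{eq:Q} is zero. However, $((0,f_2),0)\in\R\oD$ exactly when $f_2(t)/t$ is square integrable. Such $f_2$ form a proper dense subspace of $\mathbb L_2^1$, so $\R\oD$ is not closed.
\end{ex}

\end{document}
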